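# Loewner Kernel Functions and Primal-dual Interior Point Algorithms for Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which kernel functions can be carried from semidefinite programming to all convex cones with a smooth logarithmically homogeneous self-concordant barrier. We require the proximity measure to be convex in the dual variable, additive over products of cones and compatible with linear sections. For a kernel with $t\psi''>\psi'$, such an extension exists if and only if, after normalization, a scalar function attached to the kernel is operator monotone. The extension is then unique and explicit. The hyperbolic kernel of Touil and Chikouche passes this test, while some eligible kernels fail it. For every kernel that passes, we give a feasible large-update algorithm and bound its iterations, assuming exact evaluation of the proximity measure and the associated integrals. With barrier parameter $\nu$, the bound is $\mathcal O(\nu^{3/4}\log\frac\nu\varepsilon)$ for that hyperbolic kernel and $\mathcal O(\sqrt{\nu\log\nu}\,\log\frac\nu\varepsilon)$ for a hyperbolic kernel of higher degree.

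**Keywords** Conic Programming; Primal-Dual Interior Point Methods; Hyperbolic Kernel Function; Operator Monotone Function; Large-update Methods

**2000 MR Subject Classification** 90C25; 90C51; 47A63

## 1 Introduction

Conic programming contains linear programming (LP) and semidefinite programming (SDP). It also contains geometric, entropy and quantum entropy problems, whose cones are not symmetric. Interior point methods (IPMs) apply to all of them through a self-concordant barrier with some parameter $\nu$ [14].

A large-update IPM reduces the central path parameter by a fixed factor and then recenters. With the logarithmic proximity measure it needs $\mathcal O(\nu\log\frac\nu\varepsilon)$ iterations. For LP and SDP, Peng et al. [17] lowered this to $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ by building the proximity from a kernel function. Bai et al. [2] introduced the eligible kernels, and algebraic, exponential and trigonometric examples have since been studied [2, 5]. In 2022, Touil and Chikouche [18] proposed the hyperbolic kernel

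$$\frac{t^2-1}{2\sinh^2(1)}+\coth(t)-\coth(1),\qquad t>0,\tag{1.1}$$

and obtained $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ iterations for SDP. They asked for better hyperbolic kernels and for an extension to symmetric cones.

In this theory the kernel is applied to the eigenvalues of a point scaled as in Nesterov and Todd (NT) [15]. The construction works on symmetric cones [21], where wide-neighborhood methods with $\mathcal O(\sqrt n\log\frac1\varepsilon)$ iterations are also known for LP and SDP [1, 8]. A general cone has neither eigenvalues nor an NT scaling. Primal-dual methods for such cones exist [3, 10, 12, 16, 19, 23], but their $\sqrt\nu$ bounds rest on narrow neighborhoods or on potential reduction. To our knowledge, kernel proximities have not been defined in this generality.

In this paper, we find the kernels for which this can be done. Let $\psi$ satisfy $t\psi''>\psi'$. If $\psi'(t)/t\to1$ at infinity, write

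$$\psi'(t)=t\Big(1-\frac1{w(t^2)}\Big).\tag{1.2}$$

We call $\psi$ a *Loewner kernel* if the inverse function of $w$ is operator monotone. Our results are the following.

1. The kernel $\psi$ has an extension to all cones, in the sense of Definition 3.5, if and only if it is a positive multiple of a Loewner kernel. The extension is unique, and for SDP it is the usual kernel proximity, up to a factor 2 (Theorem 3.8 and Lemma 3.7).
2. Every Loewner kernel yields a large-update algorithm on every cone, started from a strictly feasible point within the proximity threshold. Its iteration bound is read off from $w$ (Theorem 5.4). Each iteration factorizes one Newton matrix. Evaluations of the proximity and of certain integrals of the barrier gradient are assumed exact and are not counted.
3. By Euler's product for $\sinh$, (1.1) is a multiple of a Loewner kernel. Its exponent $3/4$ therefore holds on every cone (Corollary 5.5).

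Our search direction uses the primal Hessian, so it differs from the NT direction even for SDP.

Several ideas come from earlier work. Myklebust and Tunçel [10] integrate a barrier Hessian along a segment to obtain a scaling. Dual updates from a primal Newton system go back to potential reduction [22]. Our step-size rule resembles that of Monteiro and Svaiter [9], and a balance between step length and function decrease appears in [4]. Operator monotonicity has been used to construct barriers, for example in [6]. Here it classifies proximity measures for an arbitrary barrier.

Section 2 collects the preliminaries. Section 3 studies the kernels and proves the characterization. Sections 4 and 5 give the algorithm and its complexity. Section 6 discusses the cost of an iteration, and Section 7 concludes.

Throughout, $E$ is a Euclidean space and $K\subset E$ is a regular cone, that is, closed, convex, pointed and with nonempty interior $K^\circ$. Its dual cone is $K^*$. We write $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=\omega(-t)$. We use $\omega(t)\ge t^2/(2+2t)$ for $t\ge0$ and $\omega_*(t)\le t^2$ for $0\le t\le\frac12$.

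## 2 Preliminaries

### 2.1 Barriers and Matrix Functions

A *barrier* for $K$ with parameter $\nu$ is a $C^\infty$ convex function $F$ on $K^\circ$ that tends to $+\infty$ at the boundary and satisfies

$$F(tx)=F(x)-\nu\log t,\qquad |F'''(x)[v,v,v]|\le2\|v\|_x^3,\qquad \|v\|_x^2=\langle F''(x)v,v\rangle .$$

We put $F=+\infty$ outside $K^\circ$, and denote the dual norm by $\|\cdot\|_x^*$.

The following facts are standard [13, 14]. We have $\nu\ge1$, $F''(x)\succ0$, $-F'(x)\in(K^*)^\circ$ and $\langle F'(x),x\rangle=-\nu$. If $\|v\|_x<1$, then $x+v\in K^\circ$. Sums of barriers are barriers, and so are restrictions to subspaces meeting $K^\circ$. The function $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$ is a barrier for $K^*$.

The logarithmic proximity

$$\Omega(x,s)=F(x)+F_*(s)+\langle s,x\rangle$$

is convex in $s$ and satisfies

$$\omega(\|s+F'(x)\|_x^*)\le\Omega(x,s)\le\omega_*(\|s+F'(x)\|_x^*).\tag{2.1}$$

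The upper bound holds when the norm is less than 1, and then $s\in(K^*)^\circ$.

The next lemma states the usual estimates for a damped Newton step, applied to $F$ plus a linear function.

**Lemma 2.1** ([4, Theorem 2]). *Let $\delta=\|v\|_x$ and $x_+=x+v/(1+\delta)$. Then $x_+\in K^\circ$ and*

$$F(x_+)-F(x)-\langle F'(x),x_+-x\rangle\le\frac{\delta^2}{1+\delta}-\omega(\delta),\qquad \|F'(x_+)-F'(x)-F''(x)v\|_{x_+}^*\le2\delta^2 .$$

A function $U$ is *operator monotone* if $0\prec A\preceq B$ implies $U(A)\preceq U(B)$ for matrices of every order. This property is preserved by pointwise limits.

**Theorem 2.2** (Loewner; see [7]). *A positive function $U$ on $(0,\infty)$ with $U(1)=1$ is operator monotone if and only if*

$$U(\zeta)=\int\frac{\zeta}{(1-\xi)\zeta+\xi}\,p(d\xi)$$

*for a probability measure $p$ on $[0,1]$. The measure is unique, and $U$ is smooth and concave.*

**Theorem 2.3** (Uchiyama [20]). *Let $w$ be an increasing bijection of $[0,\infty)$ with operator monotone inverse. Let $g\not\equiv0$ be nonnegative, continuous and operator monotone on $[0,\infty)$. Then $gw$ has an operator monotone inverse.*

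### 2.2 Primal-Dual Central Trajectory Methods

We consider the problems

$$(P)\quad\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in K\},\qquad (D)\quad\max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\in K^*\},$$

where $\mathcal A$ is linear and surjective. We assume that both are strictly feasible. The duality gap of a feasible pair is $\langle s,x\rangle$. The central path consists of the strictly feasible points with $s=-\mu F'(x)$, $\mu>0$.

For SDP, $F=-\log\det$ and $\nu=n$. Kernel methods measure the distance to the central path by $\Psi(V)=\operatorname{tr}\psi(V)$, where $V^2$ is similar to $XS/\mu$. We seek the counterpart of $\Psi(V)$ for a general $F$.

## 3 The Loewner Kernel Functions and Their Properties

### 3.1 Properties of $\psi$

**Definition 3.1.** *A kernel function is a twice differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$, $\psi''>0$ and $\psi(0^+)=\psi(\infty)=\infty$. In this paper we also require*

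$$t\psi''(t)-\psi'(t)>0,\qquad t>0.\tag{3.1}$$

Put $f(u)=2\psi(\sqrt u)$. Condition (3.1), which is property (iii) of [18, Lemma 3.3], says that $f''>0$. Thus $f'(u)=\psi'(\sqrt u)/\sqrt u$ increases from $-\infty$ to a limit $\ell\in(0,\infty]$.

For $a>-\ell$, let $\hat u(a)$ be the root of $f'(u)=-a$, and let $j(a)=\sup_{u>0}\{-au-f(u)\}$. Then

$$j(0)=0,\quad j'=-\hat u,\quad \hat u(0)=1,\quad \hat u(\infty)=0,\quad f(u)=\max_{a>-\ell}\{-au-j(a)\}.\tag{3.2}$$

If $\ell=1$, then (1.2) defines an increasing bijection $w$ of $(0,\infty)$. Its inverse $U$ satisfies $\hat u(a)=U(1/(1+a))$.

**Definition 3.2.** *A kernel function is a Loewner kernel if $\ell=1$ and $U$ is operator monotone.*

Since $U(0^+)=0$ and $U(\infty)=\infty$, the measure of a Loewner kernel satisfies

$$\hat u(a)=\int\frac{p(d\xi)}{1+a\xi}\quad(a>-1),\qquad p(\{0\})=0,\qquad\int\frac{p(d\xi)}{1-\xi}=\infty .\tag{3.3}$$

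**Lemma 3.3.** *Every increasing bijection $w$ of $(0,\infty)$ with $w(1)=1$ and operator monotone inverse defines a Loewner kernel through (1.2). In particular, the following are Loewner kernels, where $q\ge1$ and $0<\xi_0\le1$:*

- (i) *the power kernel, $\psi'(t)=t-t^{-q}$;*
- (ii) *the hyperbolic kernel, $\psi'(t)=t-(\sinh(1)/\sinh(t))^q$;*
- (iii) *the exponential kernel, $\psi(t)=\frac{t^2-1}2+e^{1/t-1}-1$;*
- (iv) *the two-point kernel, whose measure gives mass $\frac12$ to each of $\xi_0$ and $1$.*

*For $q=2$, the kernel (ii) is $\sinh^2(1)$ times (1.1).*

*Proof.* The function $w$ is smooth and convex with $w(0^+)=0$. Hence $uw'\ge w$, and $w(u)\le u$ for $u\le1$. With $u=t^2$, we get

$$\psi''=1-\frac1w+\frac{2uw'}{w^2}>0,\qquad t\psi''-\psi'=\frac{2t^3w'}{w^2}>0 .$$

Moreover $\psi'(t)\le t-1/t$ on $(0,1]$, and $\psi'(t)/t\to1$ at infinity. This proves the first assertion, and (iv) follows.

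In (i), $U(\zeta)=\zeta^{2/(q+1)}$, which is operator monotone. In (ii), Euler's product gives

$$w(u)=\frac{u^{(q+1)/2}}{\sinh^q(1)}\prod_{k\ge1}\Big(1+\frac u{k^2\pi^2}\Big)^q .$$

Each factor is a finite product of operator monotone functions $(1+u/(k^2\pi^2))^\beta$ with $0<\beta\le1$. By Theorem 2.3, the functions obtained by truncating the product have operator monotone inverses. These inverses converge pointwise to $U$.

In (iii), the same argument applies to

$$w(u)=u^{3/2}e^{1-1/\sqrt u}=\lim_{k\to\infty}e\,u^{3/2}\Big(\frac{\sqrt u}{\sqrt u+1/k}\Big)^k .\qquad\square$$

**Example 3.4.** Let $\psi'(t)=t-\frac12(t^{-1}+t^{-5})$. Direct differentiation gives (3.1), $t\psi''+\psi'>0$ and $\psi'''<0$. It also gives $2\psi''^2-\psi'\psi'''\ge5t^{-12}-3t^{-8}>0$ for $t<1$. So $\psi$ is eligible in the sense of [2]. However, $w(u)=2u^3/(1+u^2)$ is strictly concave for $u>\sqrt3$. Hence $U$ is not concave, and $\psi$ is not a Loewner kernel.

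### 3.2 Properties of $\Phi$

We take $\mu=1$ in the rest of this section.

**Definition 3.5.** *An extension of $\psi$ assigns to every barrier $F$, on every regular cone $K$, a function $\Phi^F:K^\circ\times(K^*)^\circ\to[0,\infty)$ with the following properties.*

- (E1) *$\Phi^F(x,\cdot)$ is convex and vanishes at $-F'(x)$.*
- (E2) *For the barrier $F_1\oplus F_2$ of a product cone, $\Phi^{F_1\oplus F_2}((x_1,x_2),(s_1,s_2))=\Phi^{F_1}(x_1,s_1)+\Phi^{F_2}(x_2,s_2)$.*
- (E3) *If $B$ is an injective linear map whose range meets $K^\circ$, then*
$$\Phi^{F\circ B}(x,s)=\inf\{\Phi^F(Bx,s'):s'\in(K^*)^\circ,\ B^*s'=s\}.$$
- (E4) *For $F=-\log$ on the half-line, $\Phi^F(x,s)=2\psi(\sqrt{xs})$.*

Property (E3) concerns linear equations that are absorbed into the cone. The proximity must then equal the old one with the best multipliers for those equations. The logarithmic proximity $\Omega$ has all four properties. Note also that (E1) and (E4) force (3.1) with $\ge$ in place of $>$.

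In this subsection, $\psi$ is a Loewner kernel with measure $p$. Define

$$J_x(d)=\int\frac{F(x+\xi d)-F(x)}{\xi}\,p(d\xi),\qquad \Phi(x,s)=\sup_{d\in E}\{-\langle s,d\rangle-J_x(d)\}.\tag{3.4}$$

A *splitting* of $s$ is a continuous family $s_\xi\in(K^*)^\circ$, $\xi\in\operatorname{supp}p$, with $\int s_\xi\,p(d\xi)=s$. Its *cost* at $x$ is

$$\int\frac{\Omega(x,s_\xi)}{\xi}\,p(d\xi).$$

**Lemma 3.6.** *Let $x\in K^\circ$ and $s\in(K^*)^\circ$. The supremum in (3.4) is attained at a unique $d$. It is characterized by*

$$x+d\in K^\circ,\qquad s=-\int F'(x+\xi d)\,p(d\xi).\tag{3.5}$$

*Every splitting of $s$ has cost at least $\Phi(x,s)$, with equality for $s_\xi=-F'(x+\xi d)$.*

*Proof.* The integrand in $J_x$ is closed, convex and at least $\langle F'(x),d\rangle$. So $J_x$ is closed and convex, by Fatou's lemma. It is smooth and strictly convex on $K^\circ-x$. It is infinite outside $K-x$, because $1\in\operatorname{supp}p$ by (3.3). Equation (3.5) is the stationarity condition.

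By (3.2) and (3.3), $J_x(ax)=\nu j(a)$ for $a>-1$, and $d=ax$ solves (3.5) for $s=-\hat u(a)F'(x)$. Hence

$$\Phi(x,-uF'(x))=\nu f(u),\qquad u>0.\tag{3.6}$$

Choose $u>0$ with $s+uF'(x)\in(K^*)^\circ$. By (3.6),

$$\langle s,d\rangle+J_x(d)\ge\langle s+uF'(x),d\rangle-\nu f(u).$$

The right side is coercive on $K-x$, so the supremum is attained.

Suppose that $x+d$ is on the boundary of $K$, and put $\varphi(\eta)=F(x+\eta d)$. Then $(1-\eta)\|d\|_{x+\eta d}\ge1$, so $\varphi'(\eta)\ge\varphi'(0)-1+1/(1-\eta)$. By (3.3),

$$\frac{d}{dt}J_x(td)=\int\varphi'(\xi t)\,p(d\xi)\longrightarrow+\infty\qquad(t\uparrow1).$$

Such a $d$ is therefore not optimal. This proves (3.5) and uniqueness.

Finally, the definition of $F_*$ gives

$$-\langle s_\xi,d\rangle-\frac{F(x+\xi d)-F(x)}\xi\le\frac{\Omega(x,s_\xi)}\xi ,$$

with equality if $s_\xi=-F'(x+\xi d)$. Integration completes the proof. □

**Lemma 3.7.** *The function (3.4) has the following properties.*

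- (i) *It is an extension of $\psi$.*
- (ii) *For $F=-\log\det$, $\Phi(X,S/\mu)=2\Psi(V)$.*
- (iii) *$\Phi(x,s+s')\le\Phi(x,s)+\langle s',x\rangle$ for $s'\in K^*$.*
- (iv) *$\langle s,x\rangle\le2\Phi(x,s)+2\nu$.*

*Proof.* (i) Taking $d=0$ shows $\Phi\ge0$. Convexity in $s$ and (E2) are clear. The rest of (E1), and (E4), follow from (3.6).

For (E3), we have $J^{F\circ B}_x(d)=J^F_{Bx}(Bd)$. So $\Phi^{F\circ B}(x,s)\le\Phi^F(Bx,s')$ whenever $B^*s'=s$. If $d$ is optimal on the left, then (3.5) gives equality for $s'=-\int F'(Bx+\xi Bd)\,p(d\xi)$.

(ii) Write $X^{1/2}SX^{1/2}/\mu=Q\operatorname{diag}(u_i)Q^T$ with $Q$ orthogonal, and choose $a_i$ with $\hat u(a_i)=u_i$. Then $d=X^{1/2}Q\operatorname{diag}(a_i)Q^TX^{1/2}$ solves (3.5). The value is $\sum_i(-a_iu_i-j(a_i))=\sum_if(u_i)=2\Psi(V)$.

(iii) If $J_x(d)<\infty$, then $x+d\in K$, and so $-\langle s',d\rangle\le\langle s',x\rangle$.

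(iv) Take $d=-x/2$, and use $-\xi^{-1}\log(1-\xi/2)\le\log2<1$. □

By (iii) and (3.6), a pair with $\langle s,x\rangle=\nu$ and $s+uF'(x)\in K^*$ has $\Phi\le\nu(f(u)+1)$. Thus, for a fixed kernel, a threshold of order $\nu$ gives a wide neighborhood, as it does in SDP.

### 3.3 Characterization of the Kernels That Extend

**Theorem 3.8.** *A kernel function satisfying (3.1) has an extension if and only if it is a positive multiple of a Loewner kernel. The only extension of a Loewner kernel is (3.4).*

*Proof.* Sufficiency is Lemma 3.7(i). Conversely, let $(\Phi^F)$ be an extension of $\psi$. After multiplication by a constant we may assume $\ell\in\{1,\infty\}$. Define

$$\mathcal J^F_x(d)=\sup_{s\in(K^*)^\circ}\{-\langle s,d\rangle-\Phi^F(x,s)\}.$$

This function is convex in $d$. By (E1),

$$\mathcal J^F_x(0)=0,\qquad\mathcal J^F_x(d)\ge\langle F'(x),d\rangle.\tag{3.7}$$

In (E3), $B^*$ maps $(K^*)^\circ$ onto the interior of the dual cone of $B^{-1}K$. Therefore (E2) and (E3) give

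$$\mathcal J^{F\circ B}_x(d)=\mathcal J^F_{Bx}(Bd),\qquad\mathcal J_x^{F_1+F_2}=\mathcal J_x^{F_1}+\mathcal J_x^{F_2}.\tag{3.8}$$

The second rule comes from the map $Bx=(x,x)$.

Call a barrier *polyhedral* if it has the form $L=-\sum_i\log l_i$, with linear forms $l_i$ and repetitions allowed. By (E2)–(E4),

$$\mathcal J^L_x(d)=\sum_ij\big(l_i(d)/l_i(x)\big).\tag{3.9}$$

This is finite when $x$ and $x+d$ lie in the domain of $L$.

*Step 1: test functions.* Work in $\mathbb R^2$ or $\mathbb R^3$, with $x$ the first unit vector and $d_1=0$. A *test function* is a smooth function $G$ on an open cone containing $[x,x+d]$ such that $G(tz)=G(z)-\nu_G\log t$ for some real $\nu_G$.

Take a regular polyhedral cone $C$ with $[x,x+d]\subset C^\circ$ and with $C\setminus\{0\}$ in the domain of $G$. Let $L_C$ be a polyhedral barrier for $C$, and let $|v|$ be its local norm. On a compact base of $C$, the Hessian $L_C''$ is bounded below by a positive definite matrix, and the derivatives of $G$ are bounded. By homogeneity, there is $M$ such that

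$$|G''[v,v]|\le M|v|^2,\qquad|G'''[v,v,v]|\le M|v|^3\qquad\text{on }C^\circ .$$

Since $2N+M\le2(N-M)^{3/2}$ for large integers $N$, the function $NL_C+G$ is a barrier for large $N$.

So there is a polyhedral $L$ whose domain contains $[x,x+d]$ and lies in the domain of $G$, and for which $L+G$ is a barrier. Put

$$\mathcal J^G_x(d)=\mathcal J^{L+G}_x(d)-\mathcal J^L_x(d).$$

Applying (3.8) to $(L+G)+L'=(L'+G)+L$ shows that the value does not depend on $L$. The definition agrees with the old one for barriers, and both rules (3.8) remain valid. The value is finite, because $\mathcal J^G_x(d)+\mathcal J_x^{-G}(d)=0$ and neither term is $-\infty$. Formula (3.9) holds for $G=-\log l$.

In $\mathbb R^2$, take $d=(0,1)$. For $\varphi$ smooth near $[0,1]$, define

$$\Lambda(\varphi)=\mathcal J^G_x(d),\qquad G(z)=\varphi(z_2/z_1).$$

The functional $\Lambda$ is additive, hence linear over $\mathbb Q$. For $k>0$ and $a>-1$, we have

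$$\log k=\log(kz_1)-\log z_1,\qquad\log(1+az_2/z_1)=\log(z_1+az_2)-\log z_1 .$$

Hence

$$\Lambda(\text{constant})=0,\qquad\Lambda(-\log(1+a\xi))=j(a).\tag{3.10}$$

*Step 2: positivity.* We claim that $\Lambda(\xi^2\varphi)\ge0$ whenever $\varphi>0$ on $[0,1]$. In $\mathbb R^3$, consider

$$G(z)=(z_3/z_1)^2\varphi(z_2/z_1)-\log(z_1+z_2)-\log z_1 .$$

At each point $(1,\xi,0)$ with $0\le\xi\le1$, the Hessian is block diagonal. The $(z_1,z_2)$ block is positive definite, and the last entry is $2\varphi(\xi)>0$. So $G''\succ0$ on $C\setminus\{0\}$ for a thin regular polyhedral cone $C$ containing this segment in its interior.

By compactness and homogeneity, $NG$ satisfies the self-concordance inequality on $C^\circ$ for all large $N$. Then $L_C+NG$ is a barrier. Put $d_\eta=(0,1,\eta)$. The function

$$\eta\longmapsto\mathcal J^{L_C}_x(d_\eta)+N\mathcal J^G_x(d_\eta)$$

is convex on an interval about $0$ that does not depend on $N$. Dividing by $N$ and letting $N\to\infty$, we see that $\mathcal J^G_x(d_\eta)$ is convex there.

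Now apply (3.8) with $B(z_1,z_2)=(z_1,z_2,\eta z_2)$. For small rational $\eta$,

$$\mathcal J^G_x(d_\eta)=\eta^2\Lambda(\xi^2\varphi)+j(1).$$

Convexity at $-\eta,0,\eta$ proves the claim.

*Step 3: the measure.* By Step 2, $|\Lambda(\xi^2\varphi)|\le r\Lambda(\xi^2)$ for every rational $r>\max_{[0,1]}|\varphi|$. Thus $\varphi\mapsto\Lambda(\xi^2\varphi)$ is continuous in the uniform norm, linear over $\mathbb R$ and positive. By the Riesz theorem,

$$\Lambda(\xi^2\varphi)=\int\varphi\,d\rho$$

for a finite positive measure $\rho$ on $[0,1]$.

Put $\chi(a)=\Lambda(a\xi)$, which is additive in $a$. By (3.10),

$$j(a)=-\chi(a)+\int\frac{a\xi-\log(1+a\xi)}{\xi^2}\,\rho(d\xi),\qquad a>-1 .$$

The integral is $\mathcal O(a^2)$ near $0$, and $j'(0)=-1$. So $\chi(a)=a+o(a)$, and additivity gives $\chi(a)=a$. Differentiating, we obtain

$$\hat u(a)=1-\int\frac{a}{1+a\xi}\,\rho(d\xi).$$

Let $a\to\infty$. Since $\hat u(\infty)=0$, monotone convergence shows that $\rho(\{0\})=0$ and that $p=\rho/\xi$ is a probability measure. Therefore

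$$\hat u(a)=\int\frac{p(d\xi)}{1+a\xi},\qquad\Lambda(\varphi)=\int\frac{\varphi(\xi)-\varphi(0)}\xi\,p(d\xi).\tag{3.11}$$

The second formula follows by writing $\varphi=\varphi(0)+\varphi'(0)\xi+\xi^2\varphi_1$ with $\varphi_1$ smooth.

Suppose that $\ell=\infty$. Then (3.11) applies to $\psi/R$ for every $R>1$, and gives $\hat u(Ra)\le1/(1+a)$ for $-1<a<0$. Taking $a=-1/R$ and $R\to\infty$ yields $\hat u(-1)\le1$. This is impossible, since $\hat u(-1)>\hat u(0)=1$. So $\ell=1$, and $\psi$ is a Loewner kernel by (3.11) and Theorem 2.2.

*Step 4: uniqueness.* In $\mathbb R^2$, let $A(\kappa)$ be the value of $\mathcal J$ on the test function $-\kappa\log z_1$. Then $A$ is additive and $A(1)=0$. For a fixed polyhedral $L$ and all $\kappa\ge1$, the function $L-\kappa\log z_1$ is a barrier. So $A$ is bounded below on $[1,\infty)$ by (3.7). An additive function with this property is linear, and hence $A=0$.

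Now let $F$ be any barrier, and let $x,x+d\in K^\circ$ with $d\ne0$. Compose $F\oplus(-\log)$ with the injective map $B(z_1,z_2)=(z_1x+z_2d,\,z_1)$. The result is

$$F(x+(z_2/z_1)d)-(\nu+1)\log z_1 .$$

By (E2), (3.8) and (3.11), we get $\mathcal J^F_x(d)=J_x(d)$. By (3.7) this also holds for $d=0$.

Since $\Phi^F(x,\cdot)$ is finite and convex on an open set,

$$\Phi^F(x,s)=\sup_d\{-\langle s,d\rangle-\mathcal J^F_x(d)\}.$$

This concave objective agrees with that of (3.4) near the maximizer (3.5). A local maximum of a concave function is global, so $\Phi^F=\Phi$. □

In particular, the eligible kernel of Example 3.4 has no extension.

## 4 The Generic Primal-dual Interior Point Algorithm

Fix a Loewner kernel and write $\Phi(x,s;\mu)=\Phi(x,s/\mu)$. Let $(x,y,s)$ be strictly feasible, and let $(s_\xi)$ be the optimal splitting of $s/\mu$ from Lemma 3.6. For a step-size $\alpha\in(0,1]$, put

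$$m(\alpha)=\int\frac{p(d\xi)}{\alpha+\xi},\qquad h(\alpha)=\int\frac{\xi\,p(d\xi)}{(\alpha+\xi)^2},\qquad\bar s_\alpha=\frac1{m(\alpha)}\int\frac{s_\xi}{\alpha+\xi}\,p(d\xi).$$

We also allow $\alpha=0$ when $m(0)<\infty$. Note that $h\le m$, and that $h(\alpha)$ increases to $m(0)$ as $\alpha\downarrow0$.

The search direction is the unique solution of

$$\begin{cases}\mathcal A\Delta x=0,\\ \mathcal A^*\Delta y+\Delta s=0,\\ F''(x)\Delta x+\Delta s=-F'(x)-\bar s_\alpha .\end{cases}\tag{4.1}$$

This is the primal Newton system, with $s/\mu$ replaced by the weighted average $\bar s_\alpha$. With $\delta=\|\Delta x\|_x$, the new point is

$$x_+=x+\frac{\Delta x}{1+\delta},\qquad(y_+,s_+)=(y,s)+\mu\,\alpha\,m(\alpha)\,(\Delta y,\Delta s).\tag{4.2}$$

We measure the size of the step by $\sigma(\alpha)=\delta\sqrt{m(\alpha)/h(\alpha)}$. We call $\alpha$ a *default step-size* in each of the following cases:

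- (a) $0<\alpha\le1$ and $\frac1{10}\le\sigma(\alpha)\le\frac15$;
- (b) $\alpha=1$ and $\sigma(1)\le\frac15$;
- (c) $\alpha=0$, $m(0)<\infty$ and $\sigma(0)\ge\frac1{10}$.

**Algorithm 1.** Primal-dual algorithm for conic programming

> **Input:** a threshold $\tau\ge1$; an accuracy $\varepsilon\in(0,1)$; an update parameter $\theta\in(0,1)$; $\mu=1$; a strictly feasible $(x,y,s)$ with $\Phi(x,s;1)\le\tau$.
>
> **while** $2(\nu+\tau)\mu>\varepsilon$ **do** (outer iteration)
>
> &emsp; $\mu:=(1-\theta)\mu$;
>
> &emsp; **while** $\Phi(x,s;\mu)>\tau$ **do** (inner iteration)
>
> &emsp;&emsp; compute (4.2) for a default step-size;
>
> &emsp;&emsp; move to any strictly feasible point with proximity at most $\Phi(x_+,s_+;\mu)$;
>
> &emsp; **end while**
>
> **end while**

The last instruction permits the point (4.2) itself. It also permits longer steps, line searches and other directions, provided they do at least as well.

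## 5 Complexity Result

In Sections 5.1 and 5.2 we divide $c,y,s$ by $\mu$, so that $\mu=1$. We abbreviate $\Phi=\Phi(x,s)$ and $\Omega_\xi=\Omega(x,s_\xi)$. Since $\langle\Delta s,\Delta x\rangle=0$, system (4.1) gives

$$\langle F'(x)+\bar s_\alpha,\Delta x\rangle=-\delta^2 .\tag{5.1}$$

### 5.1 Computation of Displacement Step

**Lemma 5.1.** *We have $\sigma\le2\Phi/h+\sqrt{2\Phi/h}$, and a default step-size exists.*

*Proof.* By (2.1), $\|s_\xi+F'(x)\|_x^*\le2\Omega_\xi+\sqrt{2\Omega_\xi}$. Using (5.1) and the Cauchy–Schwarz inequality, we get

$$m\delta\le\int\frac{\|s_\xi+F'(x)\|_x^*}{\alpha+\xi}\,p(d\xi)\le2\Phi+\sqrt{2\Phi h}.\tag{5.2}$$

The bound follows, because $\sigma=m\delta/\sqrt{mh}\le m\delta/h$.

The function $\sigma$ is continuous on $(0,1]$. If $m(0)=\infty$, then $h\to\infty$ and $\sigma\to0$ as $\alpha\downarrow0$. If $m(0)<\infty$, then $\sigma$ is continuous at $0$. So if neither (b) nor (c) applies, the intermediate value theorem gives (a). □

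### 5.2 Decrease of $\Phi$ During an Inner Iteration

**Lemma 5.2.** *If $\alpha>0$ and $\sigma\le\frac15$, then (4.2) is strictly feasible and*

$$\Phi(x_+,s_+)\le\frac{\Phi}{1+\alpha}-\frac{h\sigma^2}4 .$$

*If $\alpha=0$, then (4.2) is strictly feasible and $\Phi(x_+,s_+)\le\Phi-h(0)\,\omega(\sigma(0))$.*

*Proof.* The linear equations are preserved, and $x_+\in K^\circ$. By Lemma 2.1 and (5.1),

$$F(x_+)-F(x)+\langle\bar s_\alpha,x_+-x\rangle\le-\omega(\delta).$$

Also $\xi/(\alpha+\xi)\le1/(1+\alpha)$ for $\xi\le1$. Hence

$$\int\frac{\Omega(x_+,s_\xi)}{\alpha+\xi}\,p(d\xi)\le\int\frac{\Omega_\xi}{\alpha+\xi}\,p(d\xi)-m\,\omega(\delta)\le\frac\Phi{1+\alpha}-m\,\omega(\delta).\tag{5.3}$$

For $\alpha=0$ we have $s_+=s$, $m=h$ and $\delta=\sigma$. The claim then follows from (5.3) and Lemma 3.6.

For $\alpha>0$ we construct a splitting of $s_+$. Put

$$\beta_\xi=\frac\alpha{\alpha+\xi},\qquad\kappa=\frac mh,\qquad g=F'(x_+)-F'(x)-F''(x)\Delta x,$$

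$$\tilde s_\xi=-F'(x_+)+\kappa(1-\beta_\xi)g,\qquad s_\xi^+=(1-\beta_\xi)s_\xi+\beta_\xi\tilde s_\xi .$$

By Lemma 2.1, $\kappa\|g\|_{x_+}^*\le2\kappa\delta^2=2\sigma^2\le\frac12$. So (2.1) gives $\tilde s_\xi\in(K^*)^\circ$ and

$$\Omega(x_+,\tilde s_\xi)\le4\sigma^4(1-\beta_\xi)^2 .\tag{5.4}$$

We have the identities

$$\int\beta_\xi\,dp=\alpha m,\qquad\int\beta_\xi(1-\beta_\xi)\,dp=\alpha h,\qquad\int\beta_\xi s_\xi\,dp=\alpha m\,\bar s_\alpha .$$

Together with (4.1), they give

$$\int s_\xi^+\,dp=s+\alpha m\,(-\bar s_\alpha-F'(x_+)+g)=s+\alpha m\,\Delta s=s_+ .$$

Thus $s_+\in(K^*)^\circ$, and $(s^+_\xi)$ is a splitting of $s_+$.

We bound its cost by convexity of $\Omega(x_+,\cdot)$. Since $(1-\beta_\xi)/\xi=1/(\alpha+\xi)$, the terms $(1-\beta_\xi)s_\xi$ contribute the left side of (5.3). By (5.4), the terms $\beta_\xi\tilde s_\xi$ contribute at most

$$4\sigma^4\int\frac{\beta_\xi\,\xi}{(\alpha+\xi)^2}\,p(d\xi)\le4h\sigma^4\le\tfrac4{25}h\sigma^2 .$$

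Finally, $\delta\le\sigma\le\frac15$ gives $m\,\omega(\delta)\ge\frac5{12}m\delta^2=\frac5{12}h\sigma^2$. Since $\frac5{12}-\frac4{25}>\frac14$, Lemma 3.6 completes the proof. □

For $\phi>0$, define the positive nondecreasing function

$$\Gamma(\phi)=\sup_{0<\zeta\le1/2}\min\Big\{\zeta\phi,\ \frac{U'(\zeta)}{1600}\Big\}.$$

**Theorem 5.3.** *From every strictly feasible point with $\Phi>0$, a default step decreases $\Phi$ by at least $\Gamma(\Phi)$.*

*Proof.* By (3.3), $\alpha m(\alpha)=U(\alpha/(1+\alpha))$. Differentiation gives

$$h(\alpha)=\frac1{(1+\alpha)^2}\,U'\Big(\frac\alpha{1+\alpha}\Big).\tag{5.5}$$

Fix $\zeta\in(0,\frac12]$, and put $\alpha_0=\zeta/(1-\zeta)\le1$. If $\alpha\ge\alpha_0$, Lemma 5.2 gives a decrease of at least $\alpha\Phi/(1+\alpha)\ge\zeta\Phi$.

If $\alpha<\alpha_0$, we are in case (a) or (c), so $\sigma\ge\frac1{10}$. Since $\omega(\frac1{10})>\frac1{400}$, the decrease is at least

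$$\frac{h(\alpha)}{400}\ge\frac{h(\alpha_0)}{400}\ge\frac{U'(\zeta)}{1600}.\qquad\square$$

### 5.3 Iteration Complexity

**Theorem 5.4.** *Let $\psi$ be a Loewner kernel and let $F$ be a barrier with parameter $\nu$ on a regular cone. Put $\Phi_0=\tau+\frac{2\theta}{1-\theta}(\nu+\tau)$. Then Algorithm 1 returns a strictly feasible point with $\langle s,x\rangle\le\varepsilon$ after at most*

$$\Big(1+\int_\tau^{\Phi_0}\frac{d\phi}{\Gamma(\phi)}\Big)\Big\lceil\frac1\theta\log\frac{2(\nu+\tau)}\varepsilon\Big\rceil$$

*inner iterations in total.*

*Proof.* If $\Phi(x,s;\mu)\le\tau$, then $\langle s,x\rangle\le2(\nu+\tau)\mu$ by Lemma 3.7(iv). This gives the final accuracy.

The update of $\mu$ adds $\frac\theta{1-\theta}\frac s\mu$ to $\frac s\mu$. By Lemma 3.7(iii), the proximity after the update is at most $\Phi_0$.

Consider an inner iteration that takes the proximity from $\phi_1$ to $\phi_2>\tau$. Theorem 5.3 and the monotonicity of $\Gamma$ give $\int_{\phi_2}^{\phi_1}d\phi/\Gamma(\phi)\ge1$. Hence the first factor bounds the number of inner iterations per update. The second factor bounds the number of updates. □

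**Corollary 5.5.** *Let $\theta\in(0,1)$ be fixed, $1\le\tau=\mathcal O(\nu)$ and $\nu\ge2$. On every regular cone, Algorithm 1 needs $\mathcal O(N\log\frac\nu\varepsilon)$ inner iterations, with $N$ as follows. In the second row the implied constant does not depend on $q$.*

| Kernel | $N$ |
|---|---|
| any fixed Loewner kernel | $\nu$ |
| power or hyperbolic, $q\ge1$ | $(q\nu)^{\frac{q+1}{2q}}$ |
| the kernel (1.1), normalized ($q=2$) | $\nu^{3/4}$ |
| power or hyperbolic, $q=2+\log\nu$ | $\sqrt{\nu\log\nu}$ |
| exponential | $\sqrt\nu\,\log^{3/2}\nu$ |
| two-point, $\xi_0=\nu^{-1/2}$ | $\sqrt\nu$ |

*Proof.* We have $\Phi_0=\mathcal O(\nu)$, and we only need $\Gamma(\phi)$ for $1\le\phi\le\Phi_0$. Taking $\zeta=\frac12$ gives the first row. Below, $\zeta\le\frac12$ and $u=t^2=U(\zeta)\le1$. We use

$$\zeta U'(\zeta)=\frac{u}{uw'(u)/w(u)} .$$

For the hyperbolic kernel, $\sinh t\le t\sinh1$ gives $u\ge\zeta^{2/(q+1)}$. Also $uw'/w=\frac12(1+qt\coth t)\le q+1$. Thus

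$$U'(\zeta)\ge\frac{\zeta^{-(q-1)/(q+1)}}{q+1},\tag{5.6}$$

and this holds for the power kernel too. The choice $\zeta=(1600(q+1)\phi)^{-\frac{q+1}{2q}}$ gives $\Gamma(\phi)\ge\zeta\phi$. The integral in Theorem 5.4 is then at most $2(1600(q+1)\Phi_0)^{\frac{q+1}{2q}}$. This proves the next three rows.

For the exponential kernel, $uw'/w=\frac12(3+1/t)\le2/t$ and $1/t\le\log(e/\zeta)$. Hence $U'(\zeta)\ge1/(2\zeta\log^3(e/\zeta))$. Put $H=\log(e\Phi_0)$ and $\zeta=1/(2\sqrt{\phi H^3})$. Then $\log(e/\zeta)\le2H$, so $\Gamma(\phi)\ge\sqrt\phi/(12800H^{3/2})$. Integration gives the fifth row.

For the two-point kernel, $U'(\zeta)\ge\xi_0/(2(\xi_0+\zeta)^2)$. Take $\zeta=\frac12(\xi_0/\phi)^{1/3}$. Then $\xi_0=\mathcal O(\zeta)$, because $\phi=\mathcal O(\xi_0^{-2})$. So $\Gamma(\phi)$ is at least a constant times $\xi_0^{1/3}\phi^{2/3}$. The integral is $\mathcal O((\Phi_0/\xi_0)^{1/3})=\mathcal O(\sqrt\nu)$. □

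## 6 Computational Remarks

We report no numerical tests, but we describe the work in an inner iteration.

### 6.1 Search for the Step-size

The matrix of (4.1) does not depend on $\alpha$. Hence one factorization serves all trial values. For the power and hyperbolic kernels with $q\ge2$, a default step-size is found with $\mathcal O(\log(q\Phi))$ back-solves, as we now show.

We have $\sigma=|R(\alpha)|/\sqrt{mh}$, where

$$R(\alpha)=\int\frac{s_\xi+F'(x)}{\alpha+\xi}\,p(d\xi),\qquad|R|=\max\{\langle R,v\rangle:\mathcal Av=0,\ \|v\|_x\le1\}.$$

Both $|R|$ and $\alpha|R'|$ are bounded by the right side of (5.2). Moreover $\alpha|m'|\le m$ and $\alpha|h'|\le2h$, while (5.5) and (5.6) give $h\ge1/(4q+4)$. So, for $\Phi\ge1$, $\sigma$ is Lipschitz in $\log\alpha$ with constant $\mathcal O(q\Phi)$.

At $\alpha=(1600(q+1)\Phi)^{-3}$ we have $h\ge400\Phi$, so $\sigma<\frac1{10}$ by Lemma 5.1. If (b) fails, bisection in $\log\alpha$ between this value and $1$ reaches (a) within the stated number of trials.

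### 6.2 Evaluation of the Proximity

Problem (3.4) is a smooth concave maximization. It does not involve $\mathcal A$, and it separates over the blocks of a product cone. For the logarithmic kernel it is the evaluation of $F_*$. For SDP it reduces to an eigenvalue decomposition and scalar equations.

When $p$ has finite support, the maximization can be avoided. The proofs of Lemmas 5.1 and 5.2 apply to any splitting, with its cost in place of $\Phi$, and they produce the next splitting explicitly. One can therefore store a splitting, starting from one of cost at most $\tau$.

By (3.3), $p$ has an atom at $1$. When $\mu$ is updated, add $\frac{\theta}{(1-\theta)p(\{1\})}\frac s\mu$ to $s_1$, where $\mu$ is the old value. Since $F_*$ is nonincreasing along $K^*$, the new cost is at most $\Phi_0$. Then perform as many default steps as the first factor in Theorem 5.4 prescribes, instead of testing the proximity. This version has the same iteration bound and evaluates only $F'$ and $F''$.

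## 7 Conclusions and Future Works

Among the kernels satisfying (3.1), the positive multiples of Loewner kernels are exactly those whose proximity extends to all convex cones under (E1)–(E4). Each has a single extension, given by (3.4). That extension supports a large-update algorithm which needs neither eigenvalues nor an NT scaling. The hyperbolic kernel (1.1) belongs to this class and keeps its exponent $3/4$ on every cone.

Three questions remain. First, we have not decided which trigonometric kernels are Loewner kernels. Second, the necessity proof uses general barriers, so more kernels may be usable on smaller classes such as hyperbolicity cones. Third, quadrature errors and practical performance remain to be studied.
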